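# The price of Lipschitz margins for robust multi-class linear classifiers in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-based adversarial training certifies a classifier by dividing its score margin by its Lipschitz constant. For binary linear classifiers this certificate is exact. We ask how much it loses for $k$ classes in a fixed dimension $d\ge2$, when the classifier may be retrained to suit the certificate. Suppose that some linear classifier withstands an adversary of power $\xi$ on a sample in the unit ball. We prove that the best radius that any linear classifier can certify on this sample is, in the worst case,
$$\exp\Big(-\Theta_d\big(k\log(1+\xi^{-(d+1)/2}/k)\big)\Big).$$
The loss is therefore exponential in $k$ already in the plane, and it saturates at about $\xi^{-(d+1)/2}$ classes. It follows that the multi-class perceptron makes $\exp(\Theta_d(\xi^{-(d+1)/2}))$ updates in the worst case. The loss is avoidable for learning. A vote among solutions of second-order cone programs has sample complexity $O((k/\xi^2+\log(1/\delta))/\epsilon)$ on data separable at radius $2\xi$, which is the optimal dimension-free rate.

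## I. Introduction

Robustness concerns distances in the input space, while training usually controls differences between scores. A Lipschitz constant converts one into the other [2]. Bertolace, Gatsis and Margellos [1] build an adversarial training method on this conversion. They replace an input perturbation of size $\xi$ by a score perturbation of size $\zeta=B\xi$, with $B$ the Lipschitz constant, and minimize a hinge surrogate at scale $\zeta$. They treat binary linear classifiers, where the replacement can be made without loss, and then extend their bound to multi-class scores.

This extension raises a question. If a linear multi-class classifier is robust, must there be another one whose robustness the margin can certify? One might expect a moderate loss when the inputs have few coordinates, and on the line the loss is indeed at most a factor $k-1$. We show that every dimension $d\ge2$ behaves differently.

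### A. Our methodology and contribution

We study the maximum of the scores as a convex function and follow its nested sublevel sets. Our contributions are:

- Determining the logarithm of the worst-case certifiable radius for all $k$ and $\xi$, up to constants depending only on $d$ (Theorem III.1).
- Deducing the worst-case number of updates of the multi-class perceptron on robustly separable data in fixed dimension (Corollary III.1).
- Constructing a learner that avoids the Lipschitz margin and attains the optimal dimension-free sample complexity, with no logarithmic factors (Theorem III.2).

### B. Related work

The closest work is that of Diakonikolas, Iakovidis and Ma [3]. They use a decision list to force exponentially large multi-class weights, and deduce perceptron lower bounds for Gaussian data. Their construction takes a new coordinate for each class, so it needs $d\ge k$. The use of decision lists to force large weights is classical [4]. Our lower bound also uses a decision list, but fits it into a fixed dimension, and our upper bound shows that no arrangement does essentially worse.

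Hein and Andriushchenko [5] observe that a separate Lipschitz constant for each pair of classes gives exact certificates for linear classifiers. Leino [6] shows that tight Lipschitz certification of piecewise linear networks can need extra capacity. Heights of convex liftings of plane triangulations are studied in [7]. To our knowledge, the law in Theorem III.1 is new. Its proof uses outer parallel bodies, a device familiar from Dudley's work on convex approximation [8].

Norm-based multi-class generalization bounds [1], [9] depend on the score margin. Without a margin, the natural risk can be learned with a sample size of order $kd/\epsilon$, up to logarithms [10]. Bounds through pairwise geometric margins [11] sum over pairs of classes, which gives order $k^2/\xi^2$. The robust binary case is treated in [12], and the optimal robust rates of [13], [14] are stated in terms of the VC dimension. Our learner follows the bagging and leave-one-out scheme of Montasser [13], with a worst competing label in place of a worst perturbation. It also uses suffix voting [15] and Gaussian smoothing as in [16].

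## II. Multi-class learning in the presence of an adversary

Norms are Euclidean. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal B_\xi(x)=x+\xi\mathbb B$, where $0<\xi\le1/2$. Examples $(x,y)$ lie in $\mathbb B\times[k]$. The robust risk of a classifier $f$ under a distribution $\mathbb P$ is
$$\mathcal R^\xi_{\rm rob}[f]=\mathbb P\{(x,y):\ f(\tilde x)\ne y\text{ for some }\tilde x\in\mathcal B_\xi(x)\}.$$
Constants $c,C$ are positive and absolute, and $c_d,C_d$ depend only on $d$.

### A. Robustness and its margin certificate

A linear classifier $h$ has scores $h_j(x)=w_j^\top x+b_j$ and predicts the label with the largest score. Ties count as errors. It is correct throughout $\mathcal B_\xi(x)$ exactly when
$$h_y(x)-h_j(x)>\xi\|w_y-w_j\|\qquad\text{for all }j\ne y.\tag{1}$$
A finite sample $S$ is *$\xi$-separable* if one linear classifier satisfies (1) at all its points.

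The margin and the Lipschitz constant are
$$h'(x,y)=h_y(x)-\max_{j\ne y}h_j(x),\qquad L(h)=\max_{j,j'}\|w_j-w_{j'}\|.$$
The margin certificate replaces (1) by the sufficient condition $h'(x,y)>\xi L(h)$.

### B. Proposed question: the best certifiable radius

**Definition II.1.** For a sample $S$ with at least two labels, let
$$\rho(S)=\sup_h\ \min_{(x,y)\in S}\frac{h'(x,y)}{L(h)},$$
where $h$ has one affine score for each label occurring in $S$, and $L(h)>0$. Let $\rho_d(k,\xi)$ be the infimum of $\rho(S)$ over all such $\xi$-separable samples in $\mathbb B\times[k]$.

The surrogate of [1] is $\phi_{2,\zeta}(h')=(2-h'/\zeta)_+$. Under the constraint $L(h)\le1$, the threshold for driving it to zero on $S$ is $\zeta=\rho(S)/2$.

Three easy cases serve as a baseline.

- For two classes the certificate coincides with (1). Two points at distance just above $2\xi$ then give $\rho_d(k,\xi)\le\rho_d(2,\xi)=\xi$.
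- On the line, the ordered classes are separated by thresholds $t_j$. Taking $h_{j+1}-h_j=x-t_j$ gives $\rho_1(k,\xi)\ge\xi/(k-1)$.
- If arbitrary Lipschitz scores are allowed, the negative distances to the classes certify the full radius $\xi$.

## III. Main results

### A. Bounds on the certifiable radius

**Theorem III.1.** *Price of the Lipschitz margin.* Let $d\ge2$, $k\ge2$, $0<\xi\le1/2$ and $N=\xi^{-(d+1)/2}$. Then
$$c_d\,k\log\Big(1+\frac Nk\Big)\ \le\ \log\frac1{\rho_d(k,\xi)}\ \le\ C_d\,k\log\Big(1+\frac Nk\Big).$$
In particular, $\inf_k\rho_d(k,\xi)=\exp(-\Theta_d(\xi^{-(d+1)/2}))$.

*Proof.* We optimize the parameters in the next two lemmas. See Appendix II-C. ∎

**Lemma III.1.** *Rescaling.* Let $S$ be $\xi$-separable with exactly $k\ge2$ labels, and let $r\ge0$ be an integer with $2^{r-4}\xi\le1$. Then
$$\log_2\frac1{\rho(S)}\le\log_2\frac{4k}\xi+(k-1)r+d\,2^{d+1}(2^{r-4}\xi)^{-(d+1)/2}.$$

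*Proof.* We set one score to zero and delete the scales at which the sublevel sets of the maximum score barely move. A volume argument counts the remaining scales. The complete proof is in Appendix II-A. ∎

**Lemma III.2.** *Hard samples.* Let $d\ge2$, and let $M,n$ be positive integers with $2\le n\le M^{d+1}$ and $\eta:=128dM^2\xi\le1/500$. There is a $\xi$-separable sample $S$ with $n+1$ labels and at most $4n-3$ points such that
$$\rho(S)\le2(20\eta)^{n-1}.$$

*Proof.* The classes are caps cut one after another from a solid paraboloid. Each cut crosses the face left by the previous one, which forces a second difference of the maximum score to shrink by the factor $20\eta$. See Appendix II-B. ∎

**Remark III.1.** *Effect of the number of classes.* For $k\le N^{0.99}$, the certifiable radius is $\xi^{\Theta_d(k)}$. Once $k$ reaches $N$, further classes change its logarithm only by a constant factor. The ball has room for about $\xi^{-d}$ robustly separated classes, so saturation occurs well before the ball is full. In the plane it occurs at $\xi^{-3/2}$ classes.

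**Remark III.2.** *Origin of the exponent.* A spherical cap of depth $\xi$ has width about $\sqrt\xi$. One layer holds about $\xi^{-(d-1)/2}$ such caps, and there are about $1/\xi$ layers. Lemma III.2 links this many caps into a single chain.

The multi-class perceptron starts from zero, with one score for each label in $S$. While some $(x,y)\in S$ and $j\ne y$ satisfy $h_j(x)\ge h_y(x)$, it adds $(x,1)$ to $(w_y,b_y)$ and subtracts it from $(w_j,b_j)$. With two classes it stops after $O(\xi^{-2})$ updates on $\xi$-separable data.

**Corollary III.1.** *Perceptron.* Fix $d\ge2$. As $\xi\to0$, the largest number of updates on a $\xi$-separable sample, with any number of labels, is $\exp(\Theta_d(\xi^{-(d+1)/2}))$. The lower bound holds for every order of updates.

*Proof.* See Appendix II-D. ∎

### B. Sample complexity bounds

We now show that robust learning need not pay this price. As in the surrogate $\phi_{2,\zeta}$, we allow a factor of two between the separation and the adversary's power.

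**Theorem III.2.** *Optimal dimension-free learning.* Let $d$ be arbitrary, and suppose that some linear $k$-class classifier has $\mathcal R^{2\xi}_{\rm rob}=0$. Given $m$ independent examples, the classifier $\hat f$ of Section III-C satisfies, with probability at least $1-\delta$,
$$\mathcal R^\xi_{\rm rob}[\hat f]\le\frac Cm\Big(\frac k{\xi^2}+\log\frac1\delta\Big).$$
Conversely, let $k\ge2$, $\xi\le1/8$, $d\ge k+\xi^{-2}$ and $\epsilon,\delta\le1/100$. Any learner that attains risk $\epsilon$ with probability $1-\delta$ on all such distributions needs $m\ge c(k/\xi^2+\log(1/\delta))/\epsilon$, even if it is tested without an adversary.

*Proof.* Gaussian smoothing reduces pairwise geometric margins to orderings of $k$ numbers. These have VC dimension at most $k$, whatever the scales of the scores. See Appendix II-E. ∎

### C. Classifier computation

For a subsample $S'$, consider the second-order cone program
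$$\min_h\sum_j(\|w_j\|^2+b_j^2)\quad\text{s.t.}\quad h_y(x)-h_j(x)\ge1+2\xi\|w_y-w_j\|\quad\forall(x,y)\in S',\ j\ne y.\tag{2}$$
If $S'$ is $2\xi$-separable, a large multiple of a separator is feasible, and the solution is unique.

For each integer $t$ with $m/2<t\le m$, proceed as follows.

1. Draw $T=\lceil18\log(km)\rceil$ independent uniformly random subsets of the first $t-1$ examples, and solve (2) on each.
2. Let $f_t(x)$ be the label $y$ such that, for every $j\ne y$, more than half of these solutions have $h_y(x)>h_j(x)$. There is at most one such label. If there is none, set $f_t(x)=1$.

The output $\hat f$ is the plurality vote of the $f_t$. It is in general not a linear classifier.

## IV. Conclusion

We determined how much the Lipschitz margin loses for linear multi-class classifiers in every fixed dimension $d\ge2$, and showed that pairwise constraints avoid this loss at the optimal dimension-free sample size. Theorem III.1 concerns certifying every point of a sample. We do not know the corresponding law when a fixed fraction of the points may be left uncertified.

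## Appendix I. Definitions and theorems

These standard results are used only for Theorem III.2. The $\sigma_i$ are independent uniform signs.

**Fact 1** (contraction; [17, Lemma 5.7]). If $\psi$ is $\Lambda$-Lipschitz and $A\subset\mathbb R^n$ is bounded, then
$$\mathbb E\sup_{v\in A}\sum_i\sigma_i\psi(v_i)\le\Lambda\,\mathbb E\sup_{v\in A}\sum_i\sigma_iv_i.$$

**Fact 2** (chaining for VC classes). If a family $\mathcal A$ of subsets of $[n]$ has VC dimension at most $k$, and $v\in\mathbb R^n$, then
$$\mathbb E\sup_{A\in\mathcal A}\sum_{i\in A}\sigma_iv_i\le C\sqrt k\,\|v\|.$$
This is Dudley's inequality with the VC covering bound [18, Theorems 8.1.3 and 8.3.18], applied to the probability weights $v_i^2/\|v\|^2$.

**Fact 3** [19]. For $D\ge3$ and $\epsilon,\delta\le1/100$, realizable PAC learning of all binary labelings of $D$ points requires at least $c(D+\log(1/\delta))/\epsilon$ examples.

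## Appendix II. Proofs of main results

### A. Proof of Lemma III.1

Put $\Delta=2^{r-4}\xi\le1$, $\theta=\Delta^{(d+1)/2}/(2d)$ and $J=(k-1)r+2^d/\theta$.

**Step 1: a volume potential.** For a nonempty compact convex set $K\subseteq\mathbb B$, let
$$V(K)=\operatorname{vol}(K+\mathbb B)/\operatorname{vol}(\mathbb B)\le2^d.$$
We claim that for two such sets $K\subseteq K'$,
$$V(K')-V(K)<\theta\quad\Longrightarrow\quad K'\subseteq K+\Delta\mathbb B.\tag{3}$$
Suppose that $x\in K'$ is at distance at least $\Delta$ from $K$. Let $v$ be the unit vector pointing to $x$ from its nearest point in $K$. Then $K+\mathbb B$ lies in the halfspace $\{z:v^\top(z-x)\le1-\Delta\}$.

The part of $x+\mathbb B\subseteq K'+\mathbb B$ outside this halfspace contains an open cone of height $\Delta$ and base radius $\sqrt\Delta$. Write $\omega_d$ for the volume of the $d$-dimensional unit ball. The cone has volume $\omega_{d-1}\Delta^{(d+1)/2}/d$, which is at least $\theta\omega_d$ because $\omega_d\le2\omega_{d-1}$. This proves (3).

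**Step 2: rescaling around one label.** Let $h$ satisfy (1) on $S$, and fix a label $a$. Subtract $h_a$ from every score, so that $h_a=0$. For $j\ne a$ we have $w_j\ne0$, since $h_j$ takes both signs on $S$. Define integers $\ell_j$ by
$$2^{\ell_j+1}\le\xi\|w_j\|<2^{\ell_j+2}.$$
After multiplying $h$ by a power of two, we may assume that $\min_{j\ne a}\ell_j=0$.

Let $u=\max_jh_j$ and $K(t)=\{z\in\mathbb B:u(z)\le t\}$ for $t\ge0$. These sets are compact, convex and increasing in $t$, and they contain the points labelled $a$. By (1),
$$u(x)=h_y(x)\ge2^{\ell_y+1}\qquad\text{for }(x,y)\in S,\ y\ne a.\tag{4}$$

Call an integer $l\ge0$ *kept* if at least one of the following holds:

- $\ell_j\le l<\ell_j+r$ for some $j\ne a$;
- $\lfloor V(K(2^l))/\theta\rfloor<\lfloor V(K(2^{l+1}))/\theta\rfloor$.

Otherwise call it *free*. At most $J$ integers are kept. By (3),
$$K(2^q)\subseteq K(2^p)+\Delta\mathbb B\quad\text{whenever all integers in }[p,q)\text{ are free}.\tag{5}$$
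Define new scores by
$$h^{(a)}_a=0,\qquad h^{(a)}_j=\lambda_jh_j,\qquad\lambda_j=2^{-\#\{\text{free integers in }[0,\ell_j)\}}.$$
Since $1\le\lambda_j2^{\ell_j}\le2^J$, we obtain
$$L(h^{(a)})\le2^{J+3}/\xi,\qquad h^{(a)}_y(x)-h^{(a)}_a(x)\ge2\quad\text{for }(x,y)\in S,\ y\ne a.\tag{6}$$

**Step 3: the correct score remains maximal.** We show that
$$h^{(a)}_y(x)\ge h^{(a)}_j(x)\qquad\text{for all }(x,y)\in S\text{ and all }j.\tag{7}$$
This is immediate if $a\in\{y,j\}$. Otherwise $h_y(x)\ge\max\{0,h_j(x)\}$, so it is also immediate if $\lambda_j\le\lambda_y$.

In the remaining case $\lambda_j=2^I\lambda_y$, where $I\ge1$ is the number of free integers in $[\ell_j,\ell_y)$. We must prove that $h_j(x)\le2^{-I}u(x)$.

Split these free integers into maximal runs $[p_1,q_1),\dots,[p_s,q_s)$, in increasing order. Set
$$g_i=2^{p_{i+1}-q_i}\quad(i<s),\qquad g_s=u(x)2^{-q_s}.$$
Each $g_i$ is at least $2$, by maximality of the runs and by (4). Hence
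$$2\le\sum_ig_i\le\prod_ig_i=u(x)\,2^{-p_1-I}.\tag{8}$$

The function $\varphi(t)=\operatorname{dist}(x,K(t))$ is nonincreasing and vanishes at $t=u(x)$. It is convex, because $\{(z,t):z\in K(t)\}$ is convex.

By (5), $\varphi$ decreases by at most $\Delta$ on $[2^{p_i},2^{q_i}]$. This interval has length at least $2^{q_i-1}$. By convexity, $\varphi$ therefore decreases at rate at most $2\Delta\,2^{-q_i}$ to the right of $2^{q_i}$. Its total decrease on $[2^{p_i},g_i2^{q_i}]$ is thus at most
$$\Delta+2\Delta(g_i-1)\le2\Delta g_i.$$
These intervals cover $[2^{p_1},u(x)]$, so (8) gives
$$\varphi(2^{p_1})\le2\Delta\,u(x)\,2^{-p_1-I}.$$

The integers in $[\ell_j,\ell_j+r)$ are kept, so $p_1\ge\ell_j+r$. It follows that $\Delta\|w_j\|\le2^{\ell_j+r-2}\le2^{p_1}/4$. Since $h_j\le2^{p_1}$ on $K(2^{p_1})$,
$$h_j(x)\le2^{p_1}+\|w_j\|\varphi(2^{p_1})\le\tfrac12\,2^{-I}u(x)+\tfrac12\,2^{-I}u(x),$$
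where the first term is bounded using (8). This proves (7).

**Step 4: summing over labels.** Let $\bar h=\sum_ah^{(a)}$. For $(x,y)\in S$ and $j\ne y$, every summand contributes a nonnegative amount to $\bar h_y(x)-\bar h_j(x)$, by (7). The summand $a=j$ contributes at least $2$, by (6). Also $L(\bar h)\le k2^{J+3}/\xi$. Therefore $\rho(S)\ge\xi2^{-J}/(4k)$, as required. ∎

### B. Proof of Lemma III.2

We work in coordinates $(s,t)\in\mathbb R^{d-1}\times\mathbb R$, and rescale into $\mathbb B$ in Step 3.

**Step 1: the cuts.** Take a path that visits each point of $\{1,\dots,M\}^{d-1}$ once, by unit steps, starting with first coordinate $1$ and ending with first coordinate $M$. The usual back-and-forth ordering of the grid is such a path.

Make $M^2$ passes, numbered from $0$. Even passes follow the path. Odd passes follow it backwards, translated by $2e_1$. Let $c_1,\dots,c_n$ be the first $n$ points visited, and let $\tau_i$ be twice the number of the pass containing the $i$th visit. Define the affine functions
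$$A_i(s)=\|s\|^2-\|s-c_i\|^2+\tau_i,\qquad f_i(s,t)=A_i(s)-t.$$

For $i<n$, write $c_{i+1}=c_i+\beta_iv_i$, where $v_i$ is a signed coordinate vector. Here $\beta_i=1$ within a pass and $\beta_i=2$ between passes. In both cases $\tau_{i+1}-\tau_i=\beta_i^2-\beta_i$, so
$$(A_{i+1}-A_i)(c_i+\alpha v_i)=\beta_i(2\alpha-1).\tag{9}$$

Next, suppose that $s$ is within $0.05$ of the segment $\{c_i+\alpha v_i:0\le\alpha\le0.8\}$. We claim that
$$A_i(s)-A_l(s)\ge0.18\qquad\text{for all }l<i.\tag{10}$$
We have $\|s-c_i\|\le0.85$. If $l$ belongs to an earlier pass, the left side of (10) is at least $2-0.85^2$. If $l$ belongs to the same pass, then $c_l$ is neither $c_i$ nor $c_i+v_i$, because the latter point is either visited next or lies outside the grid of this pass. Every other lattice point is at distance at least $1$ from the segment. The left side is then at least $0.95^2-0.85^2=0.18$.

**Step 2: the sample.** Points with label $i$ will lie in the region
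$$P_i=\{f_i\ge\eta,\ f_l\le-\eta\text{ for all }l<i\}\quad(i\le n),\qquad P_{n+1}=\{f_l\le-\eta\text{ for all }l\le n\}.$$
For $i<n$, let $x_i(\alpha)$ be the point with $s=c_i+\alpha v_i$ and $f_i=-\eta$. Put
$$p_{i+1}=x_i(0.4),\qquad q_{i+1}=x_i(0.6),\qquad q'_{i+1}=x_i(0.8).$$
Let $p_1$ be the point with $s=c_1$ and $f_1=-\eta-1/5$, and set $\beta_0=1$. By (9) and (10),
$$q_{i+1},q'_{i+1}\in P_{i+1},\qquad f_i(p_i)=-\eta-\beta_{i-1}/5,\qquad p_n\in P_{n+1}.$$

For $i<n$ and $x\in\{p_{i+1},q'_{i+1}\}$, define
$$z_i(x)=x+10\eta(x-p_i).$$
Then $f_i(z_i(x))=(2\beta_{i-1}-1)\eta\in\{\eta,3\eta\}$. The $s$-coordinates of $x$ and $p_i$ are at distance at most $0.8+1.6$. Those of $z_i(x)$ and $x$ are therefore at distance at most $24\eta<0.05$. By (10), $f_l(z_i(x))\le3\eta-0.18\le-\eta$ for $l<i$. Hence $z_i(x)\in P_i$.

The sample consists of $p_n$ and, for each $i<n$, the four points $q_{i+1}$, $q'_{i+1}$, $z_i(p_{i+1})$ and $z_i(q'_{i+1})$. Each point is labelled by its region.

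**Step 3: separability.** Let $R=8\sqrt d\,M$, so that $\eta=2R^2\xi$. All points constructed above, including every $p_i$, have $\|s\|\le4\sqrt d\,M=R/2$ and $|t|\le\|s\|^2+2M^2+2\le R^2/2$. In the coordinates $(s/R,t/R^2)$ they lie in $\mathbb B$. We use these coordinates from now on. Affine relations between the points are unchanged.

The gradient of $f_i$ is now $(2Rc_i,-R^2)$, which has norm at most $\sqrt2R^2$. Thus $\eta/\|\nabla f_i\|>\xi$.

Take $h_i=\Lambda^{n+1-i}f_i$ for $i\le n$, and $h_{n+1}=0$. As $\Lambda\to\infty$,
$$\frac{h_y-h_j}{\|w_y-w_j\|}\longrightarrow\begin{cases}f_y/\|\nabla f_y\|,&y<j,\\-f_j/\|\nabla f_j\|,&j<y.\end{cases}$$
Both limits exceed $\xi$ on $P_y$. The sample is finite, so (1) holds for large $\Lambda$.

**Step 4: every separator has a small margin.** Let $h$ be any linear classifier that is correct on the sample. Put $G_i=\max_jh_j-h_i$. This function is convex, nonnegative and $L(h)$-Lipschitz, and it vanishes at sample points labelled $i$.

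For $x\in\{p_{i+1},q'_{i+1}\}$ we have $x=(z_i(x)+10\eta p_i)/(1+10\eta)$. By convexity,
$$G_i(x)\le10\eta\,G_i(p_i).$$
The function $G_{i+1}-G_i$ is affine, and $q_{i+1}$ is the midpoint of $p_{i+1}$ and $q'_{i+1}$. So $G_i$ and $G_{i+1}$ have the same second difference at these three points. Since $G_{i+1}$ vanishes at $q_{i+1}$ and $q'_{i+1}$,
$$G_{i+1}(p_{i+1})=G_i(p_{i+1})-2G_i(q_{i+1})+G_i(q'_{i+1})\le20\eta\,G_i(p_i).$$
Finally, $G_1(p_1)\le2L(h)$, because $G_1$ vanishes somewhere in $\mathbb B$. Therefore
$$h'(p_n,n+1)\le G_n(p_n)\le2(20\eta)^{n-1}L(h).\qquad∎$$

### C. Proof of Theorem III.1

Write $\Gamma(k,N)=k\log(1+N/k)$. This function increases in each argument and is homogeneous of degree one. For $k\ge1$ it satisfies $\log(1+N)\le\Gamma(k,N)\le N$.

*Upper bound.* Balls of radius $\xi$ around differently labelled points are disjoint. A $\xi$-separable sample therefore has at most $\min\{k,(1+1/\xi)^d\}$ labels. The first term in Lemma III.1 is then at most $C_d\log(1/\xi)\le C_d\Gamma(k,N)$.

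If $k\ge N$, take $r=0$. The remaining terms are at most $C_dN$, and $\Gamma(k,N)\ge N\log2$.

If $k<N$, take $r=\lceil\frac2{d+1}\log_2(N/k)\rceil$, which satisfies $2^r\le2/\xi$. The remaining terms are at most $kr+C_dk\le C_d'\,\Gamma(k,N)$.

*Lower bound.* Let $M_0=\lfloor(64000\,d\xi)^{-1/2}\rfloor$ and $N_0=M_0^{d+1}$. If $k=2$ or $M_0\le1$, then $\Gamma(k,N)\le C_d\log(1/\xi)$, and the bound $\rho_d(k,\xi)\le\xi$ suffices.

Otherwise $N_0\ge c_dN$. Take $n=\min\{k-1,N_0\}\ge2$ and $M=\lceil n^{1/(d+1)}\rceil\le M_0$. Then $\eta\le(M/M_0)^2/500$, so Lemma III.2 applies. Moreover $M\le2n^{1/(d+1)}$ gives $40\eta\le\frac13(n/N_0)^{2/(d+1)}$. Hence
$$\log\frac1{\rho_d(k,\xi)}\ge(n-1)\log\frac1{40\eta}\ge\frac n{d+1}\log\frac{3N_0}n\ge\frac{\Gamma(n,N_0)}{d+1}.$$
If $n=k-1$, monotonicity and homogeneity give $\Gamma(n,N_0)\ge c_d\Gamma(k,N)$. If $n=N_0$, the same inequality follows from $\Gamma(n,N_0)=N_0\log2$ and $\Gamma(k,N)\le N$. ∎

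### D. Proof of Corollary III.1

Let $U$ be the number of updates.

*Upper bound.* We use the usual perceptron argument. Take a classifier with margin at least $1$, with $h_1=0$ and with $L(h)\le2/\rho(S)$. Every score vanishes somewhere in $\mathbb B$, so $|b_j|\le\|w_j\|\le L(h)$. Its parameter vector thus has squared norm at most $8k/\rho(S)^2$.

Each update increases the perceptron's inner product with this vector by at least $1$, and its squared norm by at most $4$. Hence $U\le32k/\rho(S)^2$. Now use $k\le(1+1/\xi)^d$ and Theorem III.1.

*Lower bound.* For $\xi\le1/8$, Theorem III.1 provides a $4\xi$-separable sample with $\rho\le e^{-c_dN}$. Shrink it by a factor of two. Let $Q=\lceil\sqrt d/\xi\rceil$, and replace each point by the vertices of a cell of the grid $Q^{-1}\mathbb Z^d$ containing it, keeping its label.

Cells have diameter at most $\xi$, so the new sample $S$ lies in $\mathbb B$ and is $\xi$-separable. Since $h'(\cdot,y)$ is concave, we still have $\rho(S)\le e^{-c_dN}$.

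The perceptron's scores on $S$ are integer multiples of $Q^{-2}$. When it stops, its margin is therefore at least $Q^{-2}$, while $L(h)\le2U$. Hence $U\ge e^{c_dN}/(2Q^2)$. ∎

### E. Proof of Theorem III.2

Define the pairwise geometric margin
$$r_h(x;y,j)=\frac{h_y(x)-h_j(x)}{\|w_y-w_j\|}.$$
If $w_y=w_j$, set it to $+\infty$ when $b_y>b_j$, and to $-\infty$ otherwise. Then $r_h(x;y,j)>\xi$ exactly when $h_y>h_j$ throughout $\mathcal B_\xi(x)$. Let $\Phi$ be the standard normal distribution function.

**Step 1: pairwise complexity.** For fixed $x_i\in\mathbb B$ and fixed pairs of labels $(y_i,j_i)$, we claim that
$$\mathbb E_\sigma\sup_h\sum_{i=1}^n\sigma_i\Phi(r_h(x_i;y_i,j_i))\le C\sqrt{kn}.\tag{11}$$
Let $g$ be a standard Gaussian vector. Shifting its density gives
$$\Phi(r_h(x;y,j))=\Pr\{h_y(x+g)>h_j(x+g)\}=\mathbb E_g\big[\mathbf 1\{h_y(g)>h_j(g)\}\,e^{g^\top x-\|x\|^2/2}\big].$$
Move the supremum in (11) inside $\mathbb E_g$. For fixed $g$, the indicators describe sets of the form $\{i:s_{y_i}>s_{j_i}\}$ with $s\in\mathbb R^k$. These are cut out by homogeneous halfspaces of $\mathbb R^k$, so their VC dimension is at most $k$.

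Apply Fact 2 with $v_i=e^{g^\top x_i-\|x_i\|^2/2}$. Since $\mathbb Ev_i^2=e^{\|x_i\|^2}\le e$, we have $\mathbb E\|v\|\le\sqrt{en}$. This proves (11).

**Step 2: few examples are fragile.** Fix a $2\xi$-separable sequence $z_i=(x_i,y_i)$, $i\le t$. Let $h^\sigma$ solve (2) on $\{z_i:\sigma_i=1\}$. Call $i$ *fragile* if some $j_i\ne y_i$ satisfies
$$\Pr_\sigma\{r_{h^\sigma}(x_i;y_i,j_i)\le\xi\mid\sigma_i=-1\}>1/3.$$
Fix one such $j_i$ for each fragile $i$. Neither the set $F$ of fragile indices nor these labels depend on $\sigma$.

Let $\psi$ be $0$ below $\Phi(\xi)$, $1$ above $\Phi(2\xi)$, and affine in between. It is $(5/\xi)$-Lipschitz, since $\Phi'\ge1/5$ on $[0,1]$. Put $\chi_i(h)=\psi(\Phi(r_h(x_i;y_i,j_i)))$.

If $\sigma_i=1$, then $\chi_i(h^\sigma)=1$ by (2). Given $\sigma_i=-1$, its mean is at most $2/3$. So $\mathbb E[\sigma_i\chi_i(h^\sigma)]\ge1/6$ for $i\in F$. Fact 1 and (11) yield
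$$\frac{|F|}6\le\mathbb E\sup_h\sum_{i\in F}\sigma_i\chi_i(h)\le\frac{5C}\xi\sqrt{k|F|}.$$
Thus $|F|+1\le D$, where $D=C'k/\xi^2$ for an absolute constant $C'$.

**Step 3: high probability.** This step follows the martingale argument of [15]. For $m/2<t\le m$, let $I_t$ indicate that $f_t$ differs from $y_t$ somewhere on $\mathcal B_\xi(x_t)$, and let $R_t=\mathcal R^\xi_{\rm rob}[f_t]$.

Condition on the multiset $\{z_1,\dots,z_t\}$ and on all $z_s,f_s$ with $s>t$. This determines the later indicators $I_s$. The order of the first $t$ examples remains uniform, because the laws of the later classifiers are symmetric in them. So index $t$ is fragile with probability at most $(D-1)/t$.

If it is not fragile, Hoeffding's inequality and a union bound over competing labels show that $I_t=1$ with probability at most $ke^{-T/18}\le1/m$. The conditional probability of $I_t=1$ is therefore at most $D/t$. Since $\sum_{m/2<t\le m}1/t\le1$, successive conditioning gives
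$$\mathbb E\exp\Big(\sum_tI_t\Big)\le e^{(e-1)D}\le e^{2D}.$$

In the forward direction, condition on $z_1,\dots,z_{t-1}$ and on the classifiers up to $f_t$. Then $I_t$ is Bernoulli with mean $R_t$, so $e^{-I_t}$ has conditional mean at most $e^{-R_t/2}$. Hence
$$\mathbb E\exp\Big(\sum_t(R_t/2-I_t)\Big)\le1.$$
Cauchy–Schwarz gives $\mathbb E\exp(\sum_tR_t/4)\le e^D$. By Markov's inequality, $\sum_tR_t\le4(D+\log(1/\delta))$ with probability at least $1-\delta$.

The plurality vote can fail on a ball only if at least half of its $\lceil m/2\rceil$ voters fail on that ball. Therefore
$$\mathcal R^\xi_{\rm rob}[\hat f]\le\frac{16(D+\log(1/\delta))}m.$$

**Step 4: the lower bound.** Let $n=\lfloor1/(9\xi^2)\rfloor\ge7$. Choose an orthonormal family of vectors $e_l$, $l\le\lfloor k/2\rfloor$, and $e'_i$, $i\le n$. For arbitrary signs $\sigma_{li}$, give the point $(e_l+e'_i)/\sqrt2$ the label $(l,\sigma_{li})$. Take zero biases and
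$$w_{(l,\pm)}=\Lambda e_l\pm\sum_i\sigma_{li}e'_i.$$
If $k$ is odd, give the unused label the zero score.

At each point, the geometric margin against the other label of its pair is $1/\sqrt{2n}>2\xi$. Against every other label, its limit as $\Lambda\to\infty$ is at least $1/2>2\xi$. So every choice of signs on these $n\lfloor k/2\rfloor\ge ck/\xi^2$ points is $2\xi$-separable.

A multi-class learner gives a learner of the signs with no larger error. Fact 3 completes the proof. ∎
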